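\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\lip}{Lip}

\title{Stability of $Q$-Functions in Reinforcement Learning\\ from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy is often evaluated in a model that only approximates its environment. \citet{chapman2025} bound the resulting error in the $Q$-function when the rewards are uniformly close and the transitions are close in Wasserstein distance. Such bounds are usually proved either by first showing that a $Q$-function is Lipschitz or by tracking errors along rollouts. We give a proof that needs neither step. We compare the two $Q$-functions at two different points and subtract a multiple of the distance between the points. The supremum $M$ of this expression is finite, and one use of the Bellman equations gives $M\le\gamma M+\varepsilon$ for an explicit $\varepsilon$, from which the theorem follows. The argument involves no induction, series, fixed-point theorem or duality. It proves the full theorem under fewer hypotheses and with the optimal constant.
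\end{abstract}

\section{Introduction}

Reinforcement learning agents are commonly trained on dynamics and rewards that differ from those they meet later. Guarantees in this situation rest on a stability property: nearby Markov decision processes (MDPs) have nearby value functions. The main theorem of \citet[Theorem~1]{chapman2025} establishes this property for Lipschitz MDPs on metric spaces. They use it to show that linearizing a contextual MDP in its context changes the $Q$-function only at second order.

The difficulty is that the Wasserstein distance controls integrals of Lipschitz functions, whereas a discounted return is at first only known to be bounded. Chapman et al.\ therefore begin with regularity. In five lemmas they study the transition operator on a Banach space of Lipschitz functions and solve the Bellman equation there by a Neumann series. Only then do they compare the two MDPs.

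This first stage can be dropped. The Wasserstein distance also controls the difference between the integrals of \emph{two} functions satisfying $|f(u)-g(v)|\le M+Kd(u,v)$. Any two bounded functions satisfy this for every $K\ge0$, with some finite $M$. We may therefore choose $K$ as we please and let the Bellman equations bound $M$.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove the stability theorem by integrating one inequality twice, first over actions and then over states. The only property of the $Q$-functions that we use, beyond their equations, is boundedness.
\item The same lines give a stronger statement. Only one of the MDPs has to be Lipschitz, the constant is optimal, and uniqueness and Lipschitz continuity of the $Q$-function follow as special cases.
\end{enumerate}

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} states the results and compares the proof with earlier ones, and Section~\ref{sec:conclusion} notes its limitations. Appendix~\ref{app:main} contains the entire proof of the theorem.

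\subsection{Related Works}

Bounds of this kind descend from the simulation lemma of \citet{kearns2002} and the perturbation estimates of \citet{muller1997}. On metric spaces, one route starts from Lipschitz continuity of value functions, proved by \citet{hinderer2005} and \citet{rachelson2010}. Our constant $K$ is the Lipschitz constant found in the latter work. \citet[Lemmas~1 and~2]{gelada2019} and \citet{zhou2024} combine such regularity with a separate perturbation estimate, as do Chapman et al.

A second route follows rollouts. \citet[Theorems~1 and~2]{asadi2018} bound the $n$-step Wasserstein error by induction and sum over $n$. \citet[Lemma~1]{timor2026} treat deterministic dynamics and policies with reward errors in this way, and obtain in that case the same constant as we do. Our contribution is thus the proof rather than the form of the bound.

Our method is doubling of variables, a classical device for partial differential equations \citep{kruzhkov1970,crandall1983}. The closest use of it that we know is by \citet[Proposition~3.3 and Appendix~A]{camilli2009}. They obtain regularity and continuous dependence together, in an estimate of the same shape as \eqref{eq:twopoint} below, for a particular time discretization of controlled jump diffusions on $\R^N$. Their result does not cover general transition kernels or give the constant needed here. Comparing values at different states through couplings is also the idea behind bisimulation metrics \citep{ferns2004}. \citet{tao2025} study these for pairs of finite MDPs, constructing the metric as a fixed point and bounding values by induction. We use the given metric and need no such construction.

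\section{Lipschitz Markov Decision Processes}
\label{sec:background}

Let the state space $\mc S$ and the action space $\mc A$ be metric spaces. We give $\mc X=\mc S\times\mc A$ any metric satisfying
\[
d((s,a),(t,a'))\le d(s,t)+d(a,a').
\]
All the usual product metrics qualify. Chapman et al.\ leave the choice open and use this property in their Lemma~6. We write $L_f$ for the Lipschitz constant of $f$, and $\lip(\mc X)$ for the bounded Lipschitz functions with norm $\|f\|_{\lip(\mc X)}=\max(\|f\|_\infty,L_f)$.

Fix $p\in[1,\infty]$. The Wasserstein distance $W_p(\mu,\nu)$ between Borel probability measures is the infimum of $(\int d(u,v)^p\,d\Gamma)^{1/p}$ over couplings $\Gamma$ of $\mu$ and $\nu$, with $W_\infty=\lim_{p\to\infty}W_p$.

A policy assigns to each state $s$ a probability measure $\pi_s$ on $\mc A$. A transition map assigns to each $x\in\mc X$ a probability measure $\mc T_x$ on $\mc S$. For two MDPs $(\mc T^{(i)},R^{(i)})$, $i=1,2$, with a common policy and discount factor $\gamma\in(0,1)$, the Bellman equations are
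\begin{equation}\label{eq:bellman}
Q^{(i)}(x)=R^{(i)}(x)+\gamma\int_{\mc S}V^{(i)}\,d\mc T^{(i)}_x,
\qquad
V^{(i)}(s):=\int_{\mc A}Q^{(i)}(s,a)\,d\pi_s(a).
\end{equation}
A \emph{solution} is a bounded function $Q^{(i)}$ for which the integrands are Borel and \eqref{eq:bellman} holds. This includes the solutions of Chapman et al., whose $Q$-functions belong to $\lip(\mc X)$ by definition.

\paragraph{Structural Assumptions}
\begin{enumerate}
\item The MDPs are close: $\|R^{(1)}-R^{(2)}\|_\infty\le\delta_R$ and $W_p(\mc T^{(1)}_x,\mc T^{(2)}_x)\le\delta_T$ for all $x\in\mc X$.
\item The second MDP is Lipschitz: $R^{(2)}\in\lip(\mc X)$, and $\mc T^{(2)}$ is Lipschitz with respect to $W_p$. We abbreviate $L_R=L_{R^{(2)}}$ and $L_T=L_{\mc T^{(2)}}$.
\item The policy is Lipschitz: $W_p(\pi_s,\pi_t)\le L_\pi d(s,t)$ for all $s,t\in\mc S$.
\end{enumerate}
Chapman et al.\ let the policy depend also on a context, which stays fixed in the Bellman equation. Assumption~3 then holds in each context with the same $L_\pi$, so the bounds below are uniform in the context.

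\section{Perturbative Theory by Doubling of Variables}
\label{sec:theory}

\subsection{Stability of the Bellman Equation}

Our main result compares the two $Q$-functions at arbitrary pairs of points.

\begin{theorem}[$(\mc T,R)$-stability at two points]\label{thm:main}
Suppose that Assumptions 1--3 hold and $\gamma L_T(1+L_\pi)<1$. Put
\[
K=\frac{L_R}{1-\gamma L_T(1+L_\pi)},
\qquad
\varepsilon=\delta_R+\gamma K(1+L_\pi)\delta_T.
\]
Then any solutions $Q^{(1)},Q^{(2)}$ of \eqref{eq:bellman} satisfy
\begin{equation}\label{eq:twopoint}
|Q^{(1)}(x)-Q^{(2)}(y)|\le\frac{\varepsilon}{1-\gamma}+Kd(x,y)
\qquad\text{for all }x,y\in\mc X.
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\|Q^{(1)}-Q^{(2)}\|_\infty\le\frac1{1-\gamma}
\left(\delta_R+\frac{\gamma(1+L_\pi)\delta_T\|R^{(2)}\|_{\lip(\mc S\times\mc A)}}
{1-\gamma\max(1,L_{\mc T^{(2)}}(1+L_\pi))}\right).
\end{equation}
\end{theorem}

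\begin{proof}[Proof sketch]
Let $M$ be the least constant such that $|Q^{(1)}(x)-Q^{(2)}(y)|\le M+Kd(x,y)$ for all $x,y$. Integrate this inequality over a coupling of the actions and then over a coupling of the next states. By the choice of $K$, the Bellman equations return the same inequality with $\gamma M+\varepsilon$ in place of $M$. Hence $M\le\gamma M+\varepsilon$.
\end{proof}

Every step is written out in Appendix~\ref{app:main}. Inequality \eqref{eq:original} is exactly the conclusion of \citet[Theorem~1]{chapman2025}. They assume in addition that $R^{(1)}$ and $\mc T^{(1)}$ are Lipschitz and that $\gamma L_{\mc T^{(1)}}(1+L_\pi)<1$.

When the two MDPs coincide, we can take $\varepsilon=0$. Then \eqref{eq:twopoint} says that a bounded solution is unique and $K$-Lipschitz, so regularity becomes a consequence of the theorem. The next result shows that the short argument loses nothing in the constant.

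\begin{proposition}[The constant is optimal]\label{prop:sharp}
Fix $\gamma\in(0,1)$ and nonnegative $L_R,L_T,L_\pi,\delta_R,\delta_T$ with $\gamma L_T(1+L_\pi)<1$. The supremum of $\|Q^{(1)}-Q^{(2)}\|_\infty$ over all instances of Assumptions 1--3 with these parameters is $\varepsilon/(1-\gamma)$.
\end{proposition}

The example is given in Appendix~\ref{app:sharp}. It adapts the observation of \citet{asadi2018} that their bound is tight for linear dynamics and rewards.

\subsection{Comparison with Earlier Proofs}

The shortest earlier argument that we know combines the regularity proof of \citet{rachelson2010} with a perturbation estimate as in \citet{gelada2019}. It has four steps.
\begin{enumerate}
\item Show that a Bellman update in the second MDP turns a Lipschitz constant $k$ into at most $L_R+\gamma L_T(1+L_\pi)k$.
\item Bound the Lipschitz constants along value iteration by induction.
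\item Show that the iteration converges to $Q^{(2)}$, and pass the bound to the limit.
\item Subtract the Bellman equations, insert the mixed term $\int V^{(2)}d\mc T^{(1)}_x$, estimate the resulting pieces, and solve for $\|Q^{(1)}-Q^{(2)}\|_\infty$.
\end{enumerate}
Our proof is the computation of Step~1 with an additive constant carried along, followed by solving for that constant. Steps~2 and~3 and the second estimate in Step~4 disappear.

One might try to skip Steps~2 and~3 by solving $L_Q\le L_R+\gamma L_T(1+L_\pi)L_Q$ for the Lipschitz constant $L_Q$ of $Q^{(2)}$. This requires knowing that $L_Q<\infty$, which is what value iteration or the Neumann series supplies. Even if finiteness is assumed, two estimates and two unknowns remain. Our single unknown $M$ is finite simply because the solutions are bounded.

The rollout proof avoids regularity at a different cost. It expands the value functions as series, extends the one-step bounds from points to distributions, controls the $n$-step error by induction, and evaluates a double sum. None of these steps occurs here.

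\section{Conclusion}
\label{sec:conclusion}

Comparing the two $Q$-functions at different points gives an inequality that the Bellman equations reproduce with a contracted constant. This yields the stability theorem of Chapman et al.\ in one estimate.

Two restrictions of the original theorem remain. We use boundedness of the solutions to make $M$ finite, and the discount condition on the second MDP to make $K$ finite and nonnegative. We have not treated unbounded rewards or more expansive dynamics.

\appendix
\section{Theory}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first record a standard consequence of the definition of $W_p$.

\begin{lemma}[Integrating over a coupling]\label{lem:coupling}
Let $f,g$ be bounded Borel functions on a metric space, and let $b,k\ge0$ satisfy $|f(u)-g(v)|\le b+k\,d(u,v)$ for all $u,v$. If $W_p(\mu,\nu)<\infty$, then
\[
\left|\int f\,d\mu-\int g\,d\nu\right|\le b+kW_p(\mu,\nu).
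\]
\end{lemma}

\begin{proof}
For any coupling $\Gamma$, the left side equals $|\int(f(u)-g(v))\,d\Gamma|$, which is at most $b+k\int d(u,v)\,d\Gamma$. Take the infimum over couplings of finite cost, and note that $W_1\le W_p$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ell=1+L_\pi$, so that $K=L_R+\gamma K\ell L_T$. Since the solutions are bounded,
\[
M:=\sup_{x,y\in\mc X}\Big(|Q^{(1)}(x)-Q^{(2)}(y)|-Kd(x,y)\Big)
\]
lies in $[0,\infty)$. Fix states $s,t$. For all actions $a,a'$ we have $|Q^{(1)}(s,a)-Q^{(2)}(t,a')|\le M+Kd(s,t)+Kd(a,a')$. Lemma~\ref{lem:coupling} on $\mc A$ therefore gives
\begin{equation}\label{eq:actions}
|V^{(1)}(s)-V^{(2)}(t)|\le M+Kd(s,t)+KW_p(\pi_s,\pi_t)\le M+K\ell\,d(s,t).
\end{equation}
Now fix $x,y\in\mc X$. By \eqref{eq:bellman}, \eqref{eq:actions} and Lemma~\ref{lem:coupling} on $\mc S$,
\begin{equation}\label{eq:states}
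\begin{aligned}
|Q^{(1)}(x)-Q^{(2)}(y)|
&\le|R^{(1)}(x)-R^{(2)}(y)|+\gamma M+\gamma K\ell\,W_p(\mc T^{(1)}_x,\mc T^{(2)}_y)\\
&\le\delta_R+L_Rd(x,y)+\gamma M+\gamma K\ell\big(\delta_T+L_Td(x,y)\big)\\
&=\gamma M+\varepsilon+Kd(x,y),
\end{aligned}
\end{equation}
where the second line is the triangle inequality through $R^{(2)}(x)$ and $\mc T^{(2)}_x$. Thus $M\le\gamma M+\varepsilon$. Since $M$ is finite, $M\le\varepsilon/(1-\gamma)$, which is \eqref{eq:twopoint}.

For \eqref{eq:original}, take $y=x$ and use $L_R\le\|R^{(2)}\|_{\lip(\mc X)}$ and $1-\gamma\ell L_T\ge1-\gamma\max(1,\ell L_T)>0$.
\end{proof}

\subsection{The constant is optimal}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, take $\mc S=\mc A=[0,\infty)$ with the sum metric on $\mc X$, and let the policy choose $a=L_\pi s$. The second MDP moves from $(s,a)$ to $L_T(s+a)$, and the first moves to $L_T(s+a)+\delta_T$. For $N>0$, set
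\[
R^{(2)}(s,a)=L_R\min(s+a,N),\qquad R^{(1)}=R^{(2)}+\delta_R.
\]
Assumptions 1--3 hold with the given parameters, and the discounted returns are bounded continuous solutions of \eqref{eq:bellman}.

Start at $(0,0)$. The second MDP stays there, so $Q^{(2)}(0,0)=0$. In the first, $z_n=s_n+a_n$ satisfies $z_0=0$ and $z_{n+1}=\ell(L_Tz_n+\delta_T)$, where $\ell=1+L_\pi$. Hence $z_n=\ell\delta_T\sum_{j=0}^{n-1}(\ell L_T)^j$. By monotone convergence, as $N\to\infty$,
\[
Q^{(1)}(0,0)=\sum_{n\ge0}\gamma^n\big(\delta_R+L_R\min(z_n,N)\big)
\longrightarrow
\frac{\delta_R}{1-\gamma}+\frac{\gamma L_R\ell\delta_T}{(1-\gamma)(1-\gamma\ell L_T)}
=\frac{\varepsilon}{1-\gamma}.\qedhere
\]
\end{proof}

\subsection{Remarks on the setting}

\paragraph{Arbitrary metric spaces}
Like Chapman et al., we treat $W_p$ as a distance. Its triangle inequality is usually proved for separable spaces \citep[e.g.,][]{clement2008}, but the one consequence used in \eqref{eq:states} needs no separability or moment condition. For $f,g,b,k$ as in Lemma~\ref{lem:coupling}, the envelope $h(u)=\inf_v(g(v)+k\,d(u,v))$ of \citet{mcshane1934} is bounded and $k$-Lipschitz, and $f-b\le h\le g$. Applying the lemma twice to the pair $(h,h)$ gives
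\[
\int f\,d\mu-\int g\,d\nu\le b+\int h\,d\mu-\int h\,d\nu\le b+k\big(W_p(\mu,\rho)+W_p(\rho,\nu)\big)
\]
whenever both distances are finite. The same bound holds for $(-f,-g)$. With $\rho=\mc T^{(2)}_x$, this gives the second line of \eqref{eq:states} directly.

\paragraph{Existence of solutions}
The theorem concerns given solutions, so its proof does not use an existence result. For completeness, the usual one follows from the same computation. Take both MDPs equal to the second, and start from any bounded $K$-Lipschitz function. The estimates \eqref{eq:actions} and \eqref{eq:states} with $M=\varepsilon=0$ show that its Bellman update is again $K$-Lipschitz, and the update is clearly bounded. These functions form a complete metric space under $\|\cdot\|_\infty$, on which the update is a $\gamma$-contraction, so a solution exists. Under the hypotheses of Chapman et al., this applies to the first MDP as well, with its own constants.

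\end{document}
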